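# Subtraction-free Reductions from Triangle-free 2-factors to Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tutte reduced the problem of finding a maximum simple 2-matching to the classical matching problem. Hartvigsen solved the triangle-free version with a direct algorithm and remarked that no comparable reduction is known. We prove exponential lower bounds for such reductions in the following model: a fixed, subtraction-free circuit whose gates solve maximum weight perfect matching problems in general graphs. When the only constant allowed is 0, the smallest such circuit that computes the maximum cardinality of a triangle-free simple 2-matching in every $N$-node graph has size $2^{\Theta(N)}$. Without the triangle condition, size $O(N^2)$ suffices. For the weighted problem, the lower bound holds with arbitrary constants. We also show that, for weighted 2-factors in graphs with $t$ edge-disjoint triangles, the number of large gates needed in a polynomial-size circuit is $(4/3\pm o(1))^t$ in the worst case. Both lower bounds come from a theorem that turns the nonexistence of a local matching gadget into a bound on all circuits of this kind.

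**Keywords:** matchings; 2-factors; lower bounds

## 1 Introduction

A *simple 2-matching* in a graph $G=(V,E)$ is an edge set that meets each node at most twice. It is a *2-factor* if it meets each node exactly twice, and it is *tri-free* if it contains no triangle. We use the problem names of Hartvigsen [6]. Thus $P_2$ asks for a largest simple 2-matching, $P_3$ for a largest tri-free simple 2-matching, and $Q_3$ for a tri-free 2-factor. The weighted versions ask for a solution of maximum weight.

Tutte [21] solved $P_2$ by replacing each node and edge with a small gadget, which leaves a single matching problem. Hartvigsen's polynomial-time algorithm for $P_3$ is far longer, and he points out that no reduction like Tutte's is known [6, Section 1.2]. In this paper we ask whether his theorem can be strengthened to such a reduction.

The question needs a model, since an unrestricted reduction could run the algorithm of [6]. We use *matching circuits*. Each gate solves a maximum weight perfect matching problem on a fixed graph, not necessarily bipartite. Its edge weights are input weights, constants, or the values of earlier gates. No locality or symmetry is assumed, and the circuit need not be efficiently constructible. The model contains Tutte's reduction, dynamic programming with max and $+$, and all compositions of the two.

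Our results are as follows.

- Matching circuits for $P_3$ on $N$ nodes need size $2^{\Omega(N)}$ if their only constant is 0. For the weighted problems, the bound holds with arbitrary constants (Theorem 1).
- For the weighted problems, one triangle already rules out a polynomial-size circuit with a single large gate. This holds even if the triangle's nodes have degree 4 and all other nodes have degree at most 3. With $t$ such triangles, $(4/3-o(1))^t$ large gates can be necessary (Theorem 2).
- For weighted-$Q_3$ with edge-disjoint triangles, the base $4/3$ and the degree 4 are both best possible (Theorem 3).
- For any fixed local constraint of even parity attached to a complete graph, the corresponding base is determined by the gadgets that realize parts of the constraint (Theorem 4).

The bounds use no complexity assumption. They do not cover reductions that subtract weights, scale them by fractions, or choose the graphs of the gates after seeing the weights.

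### 1.1 Related work

Paluch [15] gave another algorithm for $P_3$, using gadgets that change during the search. Kobayashi [12] solved the weighted problem for edge-disjoint forbidden triangles, and Mömke [14] recently solved weighted-$P_3$ and weighted-$Q_3$ in all graphs. Kolman, Koreček and Tiwary [13] showed that polynomial-time optimization over an integral polytope yields polynomial-size circuits with max, $+$ and $-$ gates. By [13] and [14], Theorem 1 becomes false if subtraction is allowed.

For subcubic graphs, Paluch and Wasylkiewicz [16] reduced weighted-$P_3$ to one weighted $b$-matching problem. Their half-edges carry signed combinations of the weights of a triangle. Theorem 2 allows such inputs.

The closest negative results concern local gadgets. Kazda, Kolmogorov and Rolínek [11] found an even delta-matroid on six elements that no matching gadget realizes. Shao and Živný [18] determined which degree constraints of the general factor problem have gadgets. Such results leave open a reduction that treats the instance as a whole.

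Exponential bounds for circuits with max and $+$ go back to Jerrum and Snir [9]; see Jukna [10] and, for scalar multiplication, Hertrich and Stargalla [8]. Fiorini and Pashkovich [4] proved exponential bounds for formulations by uncapacitated flows. Grochow [5] used extension complexity to rule out monotone reductions to the permanent, that is, to bipartite matching. Extension complexity cannot give our bounds, because a single non-bipartite gate already has exponential extension complexity (Rothvoß [17]).

We borrow several tools. The passage from a circuit to the sets it produces, and the descent to a suitable gate, are standard [9, 10]. Tight cut decompositions are due to Edmonds, Lovász and Pulleyblank [3]. Gadgets were studied as delta-matroids by Bouchet [1], and we analyze them with Tutte's matrix [20].

### 1.2 Overview of the paper

A short matrix computation shows that no gadget enforces the triangle condition exactly. More precisely, there are four legal states of a triangle such that a gadget allowing only legal states must omit one of the four. This is the source of the number $4/3$.

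The main work is to find gadgets inside an arbitrary circuit. We attach the triangles to a large complete graph on a node set $S$, each node of which must be covered once. Consider a gate that accounts for many of the solutions. We shrink its tight cuts. A counting argument then shows that almost every node $u\in S$ corresponds to a single node $v_u$ of the shrunk graph, and that an edge $uu'$ can be selected only by matching $v_u$ to $v_{u'}$. We call the nodes $v_u$ *ports*.

Now route the connections of one triangle through six ports. The rest of the shrunk graph is then a gadget for that triangle, so it omits one of the four states. This happens at every triangle, and so the gate accounts for only about a fraction $(3/4)^t$ of the solutions.

### 1.3 Organization of the paper

Section 2 defines matching circuits, states the theorems on triangles, and proves the upper bound. Section 3 treats gadgets. Section 4 states the general theorem and proves its easy half. Section 5 introduces the structures used for the lower bound. The remaining proofs are in Section 6.

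## 2 Matching circuits

**Definition:** A *matching circuit* has as *inputs* the variables $w_e$, $e\in E$, and real constants. It has a sequence of *gates*. Each gate has a fixed non-empty graph that has a perfect matching; parallel edges are allowed. Each edge of this graph is *fed* by an input or an earlier gate, whose value is the weight of the edge. The value of the gate is the maximum weight of a perfect matching. The last gate is the output.

The *size* of the circuit is the total number of edges in its gates. The *order* of a gate is the number of nodes in its graph. The circuit is *constant-free* if its only constant is 0.

**Example:** Two parallel edges compute a maximum, and two disjoint edges compute a sum.

A *derivation* of a gate consists of a perfect matching of its graph and, recursively, a derivation of the gate feeding each matched edge. Adding the inputs at its leaves gives an affine function $a\cdot w+b$, where $a$ is a non-negative integer vector. The value of the gate is the maximum of these functions.

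A circuit *solves weighted-$P_3$* (or *weighted-$Q_3$*) *on $G$* if it outputs the optimum value for every $w\in[0,1]^E$. It *solves $P_3$ on $N$ nodes* if it outputs the optimum value of $P_3$ for every graph on these nodes, given as a vector $w\in\{0,1\}^{E(K_N)}$.

**Example (Tutte's reduction):** Take two copies of each node of $G$. For each edge $e=uv$, take adjacent nodes $e_u,e_v$. Join $e_u$ to both copies of $u$ with weight $w_e$, and join $e_v$ to both copies of $v$. Here and below, unspecified weights are 0. The perfect matchings encode the 2-factors of $G$. If we also join all copies of all nodes to one another, they encode the simple 2-matchings. Hence one constant-free gate of size $O(N^2)$ solves $P_2$.

**Theorem 1.** *The minimum size of a constant-free matching circuit that solves $P_3$ on $N$ nodes is $2^{\Theta(N)}$. The same holds for matching circuits with arbitrary constants that solve weighted-$P_3$ or weighted-$Q_3$ on $K_N$.*

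**Theorem 2.** *For every $\gamma\in(0,1/3)$ there is an $\varepsilon>0$ such that, for all sufficiently large even $n$ and all $1\le t\le\varepsilon n$, there is a graph $G$ with $O(n^2)$ nodes and the following properties.*

1. *$G$ has exactly $t$ triangles. They are node-disjoint, their nodes have degree 4, and all other nodes have degree at most 3.*
2. *Every matching circuit of size at most $2^{\varepsilon n}$ that solves weighted-$P_3$ or weighted-$Q_3$ on $G$ has at least $(4/3-\gamma)^t$ gates of order at least $n/2$.*

*This remains true if arbitrary functions of the weights of the triangle edges are supplied as additional inputs.*

In particular, for $t=1$, a circuit with only one gate of order at least $n/2$ has size $2^{\Omega(\sqrt{|V|})}$. Theorems 1 and 2 are proved in Section 6. We now prove the corresponding upper bound.

**Theorem 3.** *Let $G$ have a tri-free 2-factor and pairwise edge-disjoint triangles. Let $t$ be the number of triangles whose nodes all have degree at least 4. Then weighted-$Q_3$ on $G$ is solved by the maximum of at most $1+2t(4/3)^t$ gates. Each has $O(|E|)$ edges, weighted by sums of at most two variables.*

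*Proof.* Use Tutte's reduction outside the triangles. For a triangle $abc$, take nodes $a',b',c'$, joined to the copies of $a,b,c$ respectively, and one more node $z$. Complete the gadget in one of four ways.

*Type 0.* Join $z$ to $a'$ with weight $w_{bc}$, and to both copies of $a$ with weight $w_{ab}+w_{ac}$. Do the same symmetrically for $b$ and $c$. This encodes exactly the choices of one or two edges of the triangle.

*Type $a$.* Treat $bc$ as in Tutte's reduction, and add the edges $a'b',a'c',zb',zc'$. Give weight $w_{ab}$ to the edges from $b'$ to the copies of $b$, and weight $w_{ac}$ to those from $c'$ to the copies of $c$. This encodes exactly the choices that do not contain both $ab$ and $ac$. Types $b$ and $c$ are symmetric.

If a triangle has a node of degree at most 3, every 2-factor uses one of its edges, so we give it type 0. This settles the case $t=0$.

For the other $t$ triangles, choose types uniformly and independently. Each of the seven legal states of a triangle is allowed by at least three types. So each of the $7^t$ combinations of states is allowed with probability at least $(3/4)^t$. After $\lfloor 2t(4/3)^t\rfloor+1$ trials, the expected number of combinations never allowed is at most $7^te^{-2t}<1$. Fix trials that allow every combination, and discard those whose graph has no perfect matching. □

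## 3 Rules and gadgets

**Definition:** A *rule* is a non-empty family $R$ of even subsets of $\{1,\dots,k\}$, where $k\ge2$ is even. As in [11], a family is *realizable* if there is a graph $W$ with distinct nodes $v_1,\dots,v_k$ such that the family equals
$$\{Y: W-\{v_j:j\in Y\}\text{ has a perfect matching}\}.$$
Define
$$\beta(R)=\min_D\ \max_{R'}\ D(R'),$$
where $D$ ranges over probability distributions on $R$, and $R'$ over realizable subfamilies of $R$.

**Observation:** Every family with one member is realizable, using isolated nodes and isolated edges. Hence $\beta(R)>0$. The uniform distribution shows that $\beta(R)<1$ unless $R$ is realizable.

The *triangle rule* $R_\triangle$ has six elements, in pairs $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$ and $C=\{c_1,c_2\}$. A set $Y$ belongs to $R_\triangle$ if $(|Y\cap A|,|Y\cap B|,|Y\cap C|)$ is one of
$$000,\quad 110,\quad 101,\quad 011,\quad 211,\quad 121,\quad 112.$$
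These are the degree sequences of the proper subsets of the edges of a triangle.

**Proposition 1.** *No realizable subfamily of $R_\triangle$ contains all four sets*
$$\emptyset,\qquad A\cup\{b_1,c_1\},\qquad B\cup\{a_1,c_1\},\qquad C\cup\{a_1,b_1\}.$$
*Hence $\beta(R_\triangle)\le 3/4$.*

*Proof.* Suppose $W$ realizes such a subfamily $R'$. Let $T$ be the Tutte matrix of $W$. A principal submatrix of $T$ is nonsingular exactly when the corresponding induced subgraph has a perfect matching [20]. Since $\emptyset\in R'$, the matrix $T$ is invertible. Let $\Psi$ be the skew-symmetric $6\times6$ submatrix of $T^{-1}$ on the six special nodes. By Jacobi's identity for complementary minors, $\Psi[Y]$ is nonsingular exactly when $Y\in R'$.

Since $A\notin R'$, the block $\Psi_{AA}$ is zero. Likewise $\Psi_{BB}=\Psi_{CC}=0$. Since $A\cup B\notin R'$, we have $(\det\Psi_{AB})^2=0$. Likewise every off-diagonal block has rank at most 1.

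Since $A\cup\{b_1,c_1\}\in R'$, the matrix $[\Psi_{AB}\ \Psi_{AC}]$ has rank 2. So the column spaces of its two blocks are distinct lines. The same holds in the other two block rows.

Let $(x,y,z)$ be in the kernel of $\Psi$. Then $\Psi_{AB}y+\Psi_{AC}z=0$, and so both terms vanish. The other block rows give, in the same way, $\Psi_{BA}x=\Psi_{CA}x=0$. Thus $x^{\mathsf T}[\Psi_{AB}\ \Psi_{AC}]=0$, and $x=0$. By symmetry $y=z=0$. Hence $\Psi$ is nonsingular and $A\cup B\cup C\in R'$, a contradiction. □

## 4 A theorem for general rules

Fix a rule $R$ on $k$ elements, and let $n$ be even with $kt\le n$. Let $K=K(n,t)$ consist of a complete graph on a set $S$ of $n$ nodes, together with $t$ *groups* of $k$ numbered *terminals*. Each terminal is adjacent to all of $S$ and to nothing else.

An *$R$-matching* is a matching of $K$ that covers $S$ and whose uncovered terminals, in each group, form a member of $R$.

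**Theorem 4.** *Let $R$ be a rule and $\beta=\beta(R)$.*

1. *The maximum weight of an $R$-matching in $K(n,t)$, $t\ge1$, is the maximum of at most $\lceil kt\beta^{-t}\rceil$ gates of order $O(n)$.*
2. *For every $\gamma>0$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large even $n$ and all $1\le t\le\varepsilon n$. If a matching circuit of size at most $2^{\varepsilon n}$ computes the maximum weight of an $R$-matching for all $w$ in some neighborhood of 0, then it has at least $(\beta+\gamma)^{-t}$ gates of order at least $n/2$.*

Thus a realizable rule needs just one gate of polynomial size, while any other rule needs size $2^{\Omega(n)}$ for some $t$ proportional to $n$.

*Proof of part 1.* Choose a realizable subfamily of $R$ for each group. Take a graph that realizes it, and join terminal $j$ of the group to the node $v_j$. The perfect matchings of the result encode the $R$-matchings that obey the chosen subfamilies.

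By the minimax theorem, some distribution on realizable subfamilies contains each member of $R$ with probability at least $\beta$. Sample from it independently for each group, and repeat $\lceil kt\beta^{-t}\rceil$ times. The expected number of members of $R^t$ that are never allowed is at most $2^{kt}e^{-kt}<1$. We finish as in Theorem 3. □

Part 2 is proved in Section 6.

## 5 Structures for the lower bound

We identify subsets of $S$ with their incidence vectors, and write $1_u$ for the vector of $\{u\}$. The *cover* of a matching of $K$ is the set of nodes of $S$ that it meets. Only the empty matching has an empty cover. As usual, $\delta(L)$ is the set of edges with exactly one end in $L$.

### 5.1 Schemes

A *scheme* consists of a graph $H$, a family $\mathcal M$ of perfect matchings of $H$, and labels on the edges, with the following properties.

**S1:** $\mathcal M$ is the vertex set of a non-empty face of the perfect matching polytope of $H$. Every edge of $H$ lies in a member of $\mathcal M$.

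**S2:** Every edge has one or more *labels*. A label is a matching of $K$ whose cover has at most $n/2$ nodes.

**S3:** If we choose $M\in\mathcal M$ and one label for each edge of $M$, then these labels are pairwise disjoint and their union is an $R$-matching.

We say that the scheme *produces* the $R$-matchings in S3.

**Proposition 2.** *Suppose $n\ge4$ and a circuit computes the maximum weight of an $R$-matching for all $w$ near 0. Then there are schemes, at most one for each gate, that together produce all $R$-matchings. The scheme of a gate has two more nodes than the gate, and at most one more edge.*

*Proof.* Call a derivation of a gate *optimal* if it attains the value of the gate at $w=0$. Equivalently, every perfect matching chosen in it has maximum weight at $w=0$.

Near 0, only the optimal derivations of the output matter. So their coefficient vectors have the same support function as the incidence vectors of the $R$-matchings, and hence the same convex hull. An integer point of a 0/1 polytope is a vertex. Therefore these coefficient vectors are exactly the $R$-matchings.

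Let $g$ be a gate or input that occurs in an optimal derivation of the output. Let $X(g)$ be the set of coefficient vectors of optimal derivations of $g$. Let $Y(g)$ be the set of vectors that remain when one such subderivation is deleted from an optimal derivation of the output.

Optimal subderivations are interchangeable. So $x+y$ is an $R$-matching for all $x\in X(g)$ and $y\in Y(g)$. In particular, all members of $X(g)$ have the same cover. Call $g$ *heavy* if this cover has more than $n/2$ nodes. The output is heavy, and no input is.

For a heavy gate $g$, let $\mathcal M$ consist of its maximum weight perfect matchings at $w=0$ that use no edge fed by a heavy gate. These form a face. If it is non-empty, delete the unused edges, and give an edge fed by $g'$ the labels $X(g')$. Add one isolated edge with the labels $Y(g)$. This is a scheme.

Given an optimal derivation of the output, descend through heavy gates until no matched edge is fed by a heavy gate. The scheme of the gate reached produces the corresponding $R$-matching. □

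### 5.2 Shrunk graphs

Fix a scheme. By S1 and S3, all labels of an edge $h$ have the same cover $c(h)$, and $\sum_{h\in M}c(h)=S$ for every $M\in\mathcal M$.

Call $L\subseteq V(H)$ *tight* if $|M\cap\delta(L)|=1$ for all $M\in\mathcal M$. Fix a maximal laminar family $\mathcal L$ of tight sets. It contains all singletons. We use the following standard consequence of Edmonds' description [2] and uncrossing (see [3] and [19, Section 2]):

> Under S1, the affine hull of $\mathcal M$ is $\{x: x(\delta(L))=1\text{ for all }L\in\mathcal L\}$.

So a perfect matching of $H$ that satisfies these equations belongs to $\mathcal M$. Also, since $\sum_{h\in M}c(h)$ is constant on $\mathcal M$, there are vectors $y_L\in\mathbb R^S$ such that
$$c(h)=\sum_{L\in\mathcal L:\ h\in\delta(L)}y_L\qquad\text{for every edge }h.\tag{1}$$

For $M\in\mathcal M$ and a node set $D$, let $\mathrm{in}_M(D)$ be the sum of $c(h)$ over the edges of $M$ with both ends in $D$.

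**Observation 1:** If $D$ or its complement is in $\mathcal L$, then $\mathrm{in}_M(D)$ depends only on $D$ and the edge $h\in M\cap\delta(D)$. Indeed, for $D\in\mathcal L$, equation (1) shows that it is the sum of $y_L$ over $L\subseteq D$ with $h\notin\delta(L)$. For the complement it is $S-\mathrm{in}_M(D)-c(h)$.

**Definition:** Let $B$ be $V(H)$ or a member of $\mathcal L$ that is not a singleton. The *cells* of $B$ are the maximal members of $\mathcal L$ properly contained in $B$, together with $V(H)-B$ if it is non-empty. The cells are tight and partition $V(H)$, so each $M\in\mathcal M$ pairs them up. If $M$ pairs $D$ with $D'$, its edges within $D\cup D'$ form a *link*.

The *shrunk graph* $J_B$ has the cells as nodes. It has one edge $DD'$ for each link between $D$ and $D'$ and each choice of labels on that link. The single label of this edge is the union of the chosen labels.

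**Proposition 3.** *Every shrunk graph $J=J_B$ has the following properties.*

**J1:** *The labels on any perfect matching of $J$ are disjoint. Their unions are exactly the $R$-matchings that the scheme produces. Every edge of $J$ lies in a perfect matching.*

**J2:** *There are vectors $p(v)\in\mathbb R^S$, $v\in V(J)$, such that the label of every edge $vv'$ has cover $p(v)+p(v')$.*

**J3:** *If every perfect matching of $J$ has exactly one edge in $\delta(C)$, then $C$ or its complement is a single node.*

*Proof.* For every $L\in\mathcal L$, either $L$ or its complement lies within a cell. Assign $L$ to one such cell. A link has exactly one edge in $\delta(L)$ if it covers this cell, and none otherwise.

A union of links that covers every cell once is therefore a perfect matching of $H$ with one edge in each $\delta(L)$. So it belongs to $\mathcal M$. Conversely, each member of $\mathcal M$ is a union of links. This proves J1.

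Let $p(D)$ be the sum of $y_L$ over the sets assigned to $D$. Summing (1) over a link proves J2.

For J3, we may assume, by taking complements, that the cells in $C$ lie within $B$. Their union is tight and is laminar with $\mathcal L$, so it belongs to $\mathcal L$. Hence it is a single cell or $B$. □

### 5.3 Poles and blocks

In each shrunk graph $J$, fix a maximal collection of disjoint pairs of nodes $\{v,v'\}$ with $p(v)+p(v')=0$. Call these pairs *twins*, and call the remaining nodes *poles*.

A perfect matching $M$ of $J$, together with the twin pairs, forms alternating cycles and alternating paths whose ends are the poles. The following properties come from J2 by telescoping.

**B1:** The edges of $M$ on a cycle have empty labels.

**B2:** Follow a path from a pole $v$ through an edge of $M$ that ends at $v'$. The labels met so far have total cover $p(v)+p(v')$.

The total cover of a path is its *block*. By the maximality of the twin pairs, no block is empty. This gives one more property.

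**B3:** The blocks partition $S$. The number of poles is at most twice the number of edges in any $R$-matching that the scheme produces.

## 6 Proofs

We begin with three estimates. Let $\nu$ be a perfect matching of a complete graph. A node set is *closed* if it is a union of edges of $\nu$.

**Proposition 4.** *Fix $\theta,\eta\in(0,1/4]$. There is a $\kappa>0$ such that, for large even $m$ and a uniformly random perfect matching $\nu$ on $m$ nodes, each of the following events has probability at most $2^{-\kappa m}$.*

1. *A given set of size between $\theta m$ and $(1-\theta)m$ is closed.*
2. *For a given list of at most $m^2$ sets, the nodes can be partitioned into at most $(1/2-\theta)m$ closed sets from the list, each of size at most $m/2$.*
3. *For a given collection of at least $\eta m^2$ pairs, $\nu$ contains at most $\eta^2m/8$ of them.*

*Proof.* For part 1, a set of odd size is never closed. A set of size $2j$ is closed with probability
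$$\binom{m/2}{j}\Big/\binom{m}{2j}\le\binom{m/2}{j}^{-1}\le2^{-\theta m/2}.$$

For part 2, call a set *large* if it has more than $\log^2m$ nodes. Suppose first that the large parts contain at least $\theta m$ nodes. Then a union of at most $m/\log^2m$ of them has size between $\theta m$ and $\theta m+m/2\le(1-\theta)m$. The list has only $2^{o(m)}$ such unions, so part 1 bounds the probability of this case.

Otherwise, let $r=\lfloor(1/2-\theta)m\rfloor$. There are at most $(em^2/r)^r=m^{(1/2-\theta)m+o(m)}$ choices for the partition. For each, the number of perfect matchings that make all parts $A$ closed is at most
$$\prod_A|A|^{|A|/2}\le(\log m)^m\,m^{\theta m/2}.$$
The total is at most $m^{(1-\theta)m/2+o(m)}$, out of $m^{m/2-o(m)}$ perfect matchings.

For part 3, generate $\nu$ by repeatedly choosing a uniformly random pair of unmatched nodes. During the first $\lfloor\eta m/4\rfloor$ steps, at least $\eta m^2/2$ of the given pairs remain available. So each of these steps chooses one with conditional probability at least $\eta$. Chernoff's bound finishes the proof. □

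The next proposition finds the ports. It is the main step.

**Proposition 5.** *For every $\rho\in(0,1/8]$ there is an $\varepsilon\in(0,1/5]$ such that the following holds for large $n$. Let $\varphi$ be a matching of $K$ that covers at most $\varepsilon n$ nodes of $S$, and let the set $S_0$ of remaining nodes of $S$ have even size. Suppose a scheme with at most $2^{\varepsilon n}$ edges produces $\varphi\cup\nu$ for at least a fraction $2^{-\varepsilon n}$ of the perfect matchings $\nu$ of $S_0$.*

*Then there are a shrunk graph $J$, a set $U\subseteq S$ with $|U|\ge(1-\rho)n$, and distinct nodes $v_u$ of $J$, $u\in U$, with the following properties.*

1. *If the label of an edge of $J$ contains $uu'$, where $u,u'\in U$, then this edge joins $v_u$ to $v_{u'}$ and its label is $\{uu'\}$.*
2. *All but at most $\rho n^2$ of the pairs of $S$ lie within $U$ and occur as such a label.*

*Proof.* Set $\eta=(\rho/13)^2$ and $\theta=\eta^2/40$. Take $\kappa$ from Proposition 4, and let $\varepsilon=\min(\theta/2,\kappa/10)$. Write $m=|S_0|$ and $s=n-m\le\varepsilon n$. The *trace* of a subset of $S$ is its intersection with $S_0$. The cover of any subset of $\varphi\cup\nu$ has a closed trace.

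**Stage 1: The blocks are small.**

List the following subsets of $S$:

- the covers $c(h)$;
- the sets $\mathrm{in}_M(D)$ of Observation 1;
- all 0/1 vectors $p(v)+p(v')$, over all shrunk graphs.

The list has $O(2^{3\varepsilon n})$ members and does not depend on $\nu$. Discard $\nu$ if a listed set of size between $n/10$ and $n/2$ has a closed trace. By Proposition 4(1), at least half of the given matchings $\nu$ remain.

For each of them, fix $M\in\mathcal M$ and labels that produce $\varphi\cup\nu$. Choose a minimal $B\in\mathcal L\cup\{V(H)\}$ with $|\mathrm{in}_M(B)|>n/2$. The sets $\mathrm{in}_M(D)$, for cells $D$ of $B$, and $c(h)$, for $h\in M$, have size at most $n/2$. They are listed and have closed traces, so their sizes are below $n/10$.

Thus $M$ gives a perfect matching $M_\nu$ of $J_B$ in which each edge covers fewer than $3n/10$ nodes. Follow one of its paths. By B2, every partial cover is listed, and it has a closed trace. Its size starts at 0, grows by less than $3n/10$ at each step, and never lies in $[n/10,n/2]$. So every block has size below $n/10$.

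There are $O(2^{\varepsilon n})$ choices of $B$. Keep only the matchings $\nu$ with the most frequent choice, and let $J=J_B$. They form at least a fraction $2^{-3\varepsilon n}$ of all perfect matchings of $S_0$.

**Stage 2: Almost every pair occurs as a block.**

Let $\ell$ be the number of poles of $J$. The matching $\varphi\cup\nu$ has at most $s+m/2$ edges, so B3 gives $\ell\le n+s$. Every block is $p(v)+p(v')$ for two poles. Hence the traces of blocks come from a fixed list of at most $m^2$ sets.

Discard each $\nu$ for which $M_\nu$ has at most $(1/2-\theta)m$ blocks with non-empty trace. By Proposition 4(2), a fraction of at least $2^{-4\varepsilon n}>2^{-\kappa m}$ remains. In particular,
$$\ell\ge(1-2\theta)m\ge(1-\sqrt\eta)n.$$

Consider a remaining $\nu$. The traces have even sizes that sum to $m$. So at least $(1/2-2\theta)m$ of them have size 2, and these are edges of $\nu$. At most $s$ blocks meet $S-S_0$. Hence all but $2\theta m+s<\eta^2m/8$ edges of $\nu$ are themselves blocks.

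Let $\Lambda$ be the set of pairs that, for some remaining $\nu$, are both an edge of $\nu$ and a block of $M_\nu$. By Proposition 4(3), fewer than $\eta m^2$ pairs of $S_0$ are missing from $\Lambda$.

**Stage 3: Almost every pole has a unit vector.**

For each $uu'\in\Lambda$, choose two poles with $p(v)+p(v')=1_u+1_{u'}$ and join them. This gives a simple graph $\Gamma$ on the poles, in which different edges have different sums. The number of non-adjacent pairs in $\Gamma$ is at most
$$\binom{n+s}{2}-\binom{n-s}{2}+\eta n^2\le2\eta n^2.$$

We claim that $p(v)$ is a unit vector whenever $v$ lies in a $K_5$ of $\Gamma$. The argument is in the spirit of Whitney's theorem on line graphs. Let $p_1,\dots,p_5$ be the five vectors, and fix a coordinate $u$. All pairwise sums in this coordinate are 0 or 1. So either all five entries are in $\{0,1\}$, or all are in $\{-1/2,1/2\}$ with at most one negative.

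In the second case, say the first four entries are $1/2$. Then $p_i+p_j=1_u+1_{u_{ij}}$ for $1\le i<j\le4$, where the nodes $u_{ij}$ are distinct. This contradicts
$$(p_1+p_2)+(p_3+p_4)=(p_1+p_3)+(p_2+p_4).$$
So the $p_i$ are 0/1 vectors. Any two have coordinate sums that total 2, so each has coordinate sum 1. This proves the claim.

Let $x$ be the number of poles whose vectors are not unit vectors. These poles contain no $K_5$, so Turán's theorem gives $x^2/8-x/2\le2\eta n^2$. Hence $x\le5\sqrt\eta\,n$.

Fix one remaining $\nu$. Call a path of $M_\nu$ *plain* if both its poles have unit vectors. Let $U$ be the union of the blocks of the plain paths. Each $u\in U$ has a unique pole $v_u$ on a plain path with $p(v_u)=1_u$. We have
$$|U|\ge\ell-2x\ge(1-11\sqrt\eta)n\ge(1-\rho)n.$$

**Stage 4: The nodes $v_u$ are ports.**

Let $p'$ be the restriction of $p$ to the coordinates in $U$. The two poles of a path that is not plain have opposite vectors $p'$. Declare them to be twins as well. Now all twins have opposite vectors $p'$, and the only poles are the nodes $v_u$. Define
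$$C_u=\{v\in V(J):p'(v)=\pm1_u\},\qquad u\in U.$$
These sets are disjoint, and none of them separates two twins.

Let $M$ be **any** perfect matching of $J$, and form its paths and cycles with the enlarged collection of twins. On a cycle, no label meets $U$, so $p'$ is constant up to sign. Thus no edge of the cycle lies in any $\delta(C_u)$.

On a path from $v_u$ to $v_{u'}$, the labels meet $U$ in exactly $u$ and $u'$. So one or two of its edges have labels that meet $U$. Before the first such edge, $p'=\pm1_u$. After the last, $p'=\pm1_{u'}$. Between them, if there are two, $p'$ is $0$ or $\pm(1_u-1_{u'})$.

It follows that $M$ has exactly one edge in $\delta(C_u)$, for every $u\in U$. Since $|U|\ge3$, property J3 gives $C_u=\{v_u\}$.

Now take an edge whose label contains $uu'$, with $u,u'\in U$. By J1 it lies in a perfect matching. It is the only edge on its path whose label meets $U$, so it joins $C_u$ to $C_{u'}$. Its cover is then $p(v_u)+p(v_{u'})=1_u+1_{u'}$, so its label is $\{uu'\}$. This proves part 1.

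Every pair in $\Lambda$ occurs in a label. The number of pairs of $S$ that are not in $\Lambda$, or not within $U$, is at most $sn+\eta n^2+11\sqrt\eta\,n^2\le\rho n^2$. This proves part 2. □

*Proof of Theorem 4, part 2.* Apply Proposition 5 with $\rho=\min\{1/8,\gamma/(3k^2)\}$, and call the resulting constant $\varepsilon'$. Let $\varepsilon=\varepsilon'/k$. Let $D$ be a distribution on $R$ that attains $\beta$.

We generate a random $R$-matching. For each group in turn, do the following.

- Choose $k$ distinct unused nodes $u_1,\dots,u_k$ of $S$ uniformly at random. Call them the *slots* of the group.
- Independently choose a *state* $Y$ from $D$.
- For $j\notin Y$, match $u_j$ to terminal $z_j$ of the group. Match the nodes $u_j$, $j\in Y$, to one another in order.

This gives a matching $\varphi$ that covers $kt\le\varepsilon'n$ nodes of $S$. Complete it with a uniformly random perfect matching of the rest of $S$.

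Take the schemes of Proposition 2. Call a scheme *frequent* if it produces the random $R$-matching with probability at least $2^{-\varepsilon'n}$. There are at most $2^{\varepsilon n}$ schemes, so the others together account for probability at most $2^{-\varepsilon'n/2}$.

Fix a frequent scheme. By averaging, some $\varphi$ satisfies the hypothesis of Proposition 5. Let $J$, $U$ and the nodes $v_u$ be as given there. The gate of this scheme has order at least $|U|-2\ge n/2$. Call a tuple of slots *usable* if all its pairs lie within $U$ and occur as labels in $J$.

**Claim 1.** *Fix a group and a usable tuple of slots for it. There is a realizable $R'\subseteq R$ such that every outcome that has these slots, and is produced by the scheme, has its state for this group in $R'$.*

*Proof.* Let $Z$ consist of the terminals $z_j$ and slots $u_j$ of the group. Obtain $W$ from $J$ by deleting every edge whose label contains an edge that meets $Z$ and is not of the form $z_ju_j$. Let $R'$ be the family realized by $W$ with the nodes $v_{u_1},\dots,v_{u_k}$.

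Let $Y\in R'$. Then $|Y|$ is even, because $J$ has an even number of nodes. Take a perfect matching of $W-\{v_{u_j}:j\in Y\}$. Since the tuple is usable, we can extend it to a perfect matching of $J$ by edges labelled with pairs of the slots $u_j$, $j\in Y$. By J1 this produces an $R$-matching.

In this $R$-matching, a slot $u_j$ with $j\notin Y$ can be covered only by $z_ju_j$. A terminal $z_j$ with $j\in Y$ is uncovered, since its only possible partner is taken. So $Y$ is the set of uncovered terminals, and $Y\in R$. Thus $R'\subseteq R$.

Now suppose the scheme produces an outcome with these slots and state $Y$. By J1, so does a perfect matching of $J$. By Proposition 5(1), its edges that are labelled with pairs of slots of this group cover exactly the nodes $v_{u_j}$, $j\in Y$. All its other edges lie in $W$. Hence $Y\in R'$. □

Condition on the slots and states of the earlier groups. The next tuple of slots fails to be usable with probability at most
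$$\binom k2\rho n^2\Big/\binom{n-kt}{2}\le2k^2\rho\le2\gamma/3.$$
If it is usable, the state lies in the family $R'$ with probability at most $\beta$. So a frequent scheme produces the random $R$-matching with probability at most $(\beta+2\gamma/3)^t$.

Every $R$-matching is produced by some scheme. Hence, for large $n$, the number of frequent schemes is at least
$$\bigl(1-2^{-\varepsilon'n/2}\bigr)(\beta+2\gamma/3)^{-t}\ge(\beta+\gamma)^{-t}.$$
They belong to distinct gates of order at least $n/2$. □

It remains to express $R_\triangle$-matchings as tri-free 2-factors.

**Proposition 6.** *Let $n$ be even and $6t\le n$. There is a graph $G$, with a set $E_0$ of edges identified with $E(K(n,t))$, such that the sets $F\cap E_0$, over the tri-free 2-factors $F$ of $G$, are exactly the $R_\triangle$-matchings. We can choose $G$ in either of two ways:*

1. *with any prescribed number $N\ge2n+27t$ of nodes;*
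2. *with $O(n^2)$ nodes and property 1 of Theorem 2.*

*Proof.* Start with $K(n,t)$, and add a triangle $abc$ for each group. Join each of the terminals $a_1,a_2$ to $a$ by a path of two edges, and do likewise for $b$ and $c$. Give the nodes of the added triangles *demand* 2 and all other nodes demand 1. A *factor* is an edge set whose degrees equal the demands.

In a factor, the degree of $a$ within its triangle equals the number of terminals among $a_1,a_2$ that are not matched into $S$. Hence the factors that contain none of the added triangles restrict on $K(n,t)$ to exactly the $R_\triangle$-matchings.

For part 1, pair up the $n+12t$ nodes of demand 1, and join each pair by a new path of three edges. Every 2-factor contains these paths, and its other edges form a factor. A cycle of a 2-factor that passes through a node of demand 1 contains one of the paths, so it is not a triangle. The graph has $2n+27t$ nodes. To reach $N$, lengthen one path.

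For part 2, perform the following operations before adding the paths. Each preserves the factors. New nodes have demand 1.

- Subdivide twice every edge outside the added triangles. One of the two end segments represents the old edge. Now only the added triangles remain.
- While a node of demand 1 has degree more than 3, split it into two nodes joined by a path of two edges. Give one of them two of the old edges and the other the rest.
- For each node of demand 1 and degree 3, subdivide its three edges once and raise its demand to 2. The segments away from the node represent the old edges.

All nodes of demand 1 now have degree 2. Their number is even, since a factor exists. Join them in pairs by paths of three edges, as before. This creates no triangle, and the degrees are as required. □

*Proof of Theorems 1 and 2.* Let $G$ be a graph from Proposition 6. Consider a circuit that solves weighted-$P_3$ or weighted-$Q_3$, either on $G$ or on the complete graph with the same nodes. Set the weights to be

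- $1/2+d_e$ for $e\in E_0$;
- $1/2$ on the other edges of $G$;
- $0$ on edges not in $G$.

Any additional inputs allowed in Theorem 2 become constants. For $d$ near 0, every optimal solution is a tri-free 2-factor of $G$, because any other solution has at most $|V|-1$ edges of $G$. So the output is $|V|/2$ plus the maximum $d$-weight of an $R_\triangle$-matching.

Adding $O(n^2)$ gates of order 4 gives a circuit that computes this maximum from $d$. Theorem 4 and Proposition 1 now give Theorem 2, after adjusting $\gamma$ and $\varepsilon$.

For the weighted lower bounds of Theorem 1, take $\varepsilon$ from Theorem 4 with $R=R_\triangle$ and $\gamma=1/20$. Let $n=2\lfloor N/6\rfloor$ and $t=\lfloor\min(\varepsilon,1/27)\,n\rfloor$, and use Proposition 6(1). The resulting circuit has size more than $2^{\varepsilon n}$, or has at least $(5/4)^t$ gates. In both cases the original circuit has size $2^{\Omega(N)}$.

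Next, let a constant-free circuit solve $P_3$ on $N$ nodes. A standard argument (see [10]) shows that it also solves weighted-$P_3$ on $K_N$. Let $a\cdot w$ be the function of any derivation of the output. Inputs with one edge show that $a$ is a 0/1 vector. The input $w=a$ shows that $a$ is a tri-free simple 2-matching. Taking any tri-free simple 2-matching as input shows that it is contained in some such $a$. So the circuit is correct for all non-negative weights, and the lower bound applies.

Finally, the recursion of Held and Karp [7] computes the heaviest Hamilton path and Hamilton cycle on every node subset, using only max and $+$. A second recursion over subsets combines these into partitions of the node set. We omit cycles on three nodes, and for weighted-$Q_3$ we also omit paths. This gives constant-free circuits of size $2^{O(N)}$ for all three problems. □
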